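\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ours}{\textsf{TangentLLM}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\len}{\mathsf{len}}

\title{TangentLLM: On Near-Optimal Budgeted Selection of\\ Large Language Models for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

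\begin{abstract}
On a classification query, a vote among inexpensive large language models (LLMs) can take the place of one expensive model. Huang et al.\ formalized the choice of voters as \textsc{Optimal Ensemble Selection} (OES): given $L$ independent models, $K$ classes and a budget, maximize the probability that the maximum-likelihood vote is correct. The ratio guaranteed by their algorithm \textsf{ThriftLLM} is $1-1/\sqrt e$ times an instance-dependent factor, which can be $O(1/K)$.

In this paper, we give a deterministic algorithm that respects the budget and attains ratio $1-\epsilon$ on every instance, with no restriction on the success probabilities or on the number of classes. Its running time is $\min\{K,L\}^{\tilde O(1/\sqrt\epsilon)}$ times a fixed polynomial in the input length. We also prove that OES is strongly NP-hard and has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis, a power of $1/\epsilon$ in the exponent is unavoidable.
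\end{abstract}

\section{Introduction}

LLM services differ widely in price and accuracy, and a system that classifies many records must decide which of them to call. Huang et al.~\cite{thrift} model this decision as \textsc{Optimal Ensemble Selection} (OES). Every model has a cost and a success probability $p_i$, responses are combined by maximum likelihood, and one seeks an affordable set $\cS$ with the largest correctness probability $\xi(\cS)$.

They show that $\xi$ is not submodular, and they work with the surrogate $\gamma(\cS)=1-\prod_{i\in\cS}(1-p_i)$. By their main theorem, \textsf{ThriftLLM} attains with high probability the ratio
\begin{equation}\label{eq:old}
\left(\frac{\max\{\xi(\cS_1),\xi(\cS_2),p^*\}}{\max\{\gamma(\cS_2),p^*\}}-\epsilon\right)\left(1-\frac1{\sqrt e}\right).
\end{equation}
Here $\cS_1$ and $\cS_2$ are the greedy solutions for $\xi$ and $\gamma$, and $p^*$ is the best affordable success probability. The second factor is about $0.39$. The first is $O(1/K)$ when, for example, there are $K$ jointly affordable models with $p_i=1/K$. Huang et al.\ also argue informally that OES should be NP-hard.

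This leads to the question: \emph{how close to the optimal ensemble can one get in polynomial time?} We show that every constant ratio below one is attainable. The main difficulty is the number of classes. The vote is decided by a $K$-dimensional random vector, and the optimum may be of order $1/K$, so a constant additive error is not enough. We use the fact that $\ln\xi$ is a symmetric convex function of the vote weights minus a separable function. Its tangent at a near-optimal set is an additive objective, which dynamic programming can optimize. An information bound shows that polynomially many guesses locate this tangent accurately enough.

Our contributions are as follows.
\begin{itemize}
\item We develop \ours, a deterministic polynomial-time approximation scheme (PTAS) that replaces \eqref{eq:old} by $1-\epsilon$, with $K$ part of the input (Sections~\ref{sec:strategy} and~\ref{sec:guarantee}). For fixed $K$, the degree of the polynomial does not depend on $\epsilon$.
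\item We prove that OES is strongly NP-hard and that, unless $\mathrm P=\mathrm{NP}$, no scheme runs in time polynomial in both the input length and $1/\epsilon$ (Section~\ref{sec:properties}).
\item We carry the guarantee over to success probabilities known only through confidence intervals (Section~\ref{sec:interval}).
\end{itemize}
Proofs not given in the text are in Appendix~\ref{app}.

\begin{table}[t]
\centering
\caption{Frequently used notations}
\begin{tabular}{ll}\toprule
Notation & Description\\\midrule
$L$, $K$, $B$, $\len$ & number of models, number of classes, budget, input length\\
$p_i$, $b_i$, $w_i$, $R_i$ & success probability, cost, weight and response of model $i$\\
$\xi$, $F$ & correctness probability, and $F=\ln(K\xi)$\\
$W_k$, $Z_k$ & total weight and likelihood ratio of class $k$\\
$d(p)$, $D(\cS)$ & information of a model and of a set\\
$g_i$ & probability that model $i$ is correct, given that the vote is\\
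$\ell,\kappa,H,N,\omega,\tau$ & parameters defined in \eqref{eq:param}\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. An instance has $K\ge2$ classes, $L\ge2$ models and a budget $B\ge0$. Model $i$ has a cost $b_i\ge0$ and a success probability $p_i\in[0,1]$. All numbers are rational and given in binary, and $\len$ denotes the input length.

Let $\PP_k$ be the law of the responses when the true class is $k$. Under $\PP_k$ the responses $R_i\in[K]$ are independent. Response $R_i$ equals $k$ with probability $p_i$, and equals each other class with probability $q_i=(1-p_i)/(K-1)$. From the observation $\phi=(R_i)_{i\in\cS}$, the ensemble predicts a class of maximum likelihood, with ties broken uniformly.\footnote{When evaluating this rule, \cite{thrift} gives a heuristic score to a class without votes. We use its exact likelihood. If all $p_i>1/K$, the two versions make the same predictions.}

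\begin{definition}[Correctness Probability \cite{thrift}]
The probability that the prediction of $\cS\subseteq[L]$ is correct, which by symmetry is the same for every true class, is
$\xi(\cS)=\frac1K\sum_\phi\max_k\PP_k[\phi]$.
\end{definition}

\begin{definition}[\textsc{Optimal Ensemble Selection} \cite{thrift}]
A set $\cS$ is feasible if $\sum_{i\in\cS}b_i\le B$. OES asks for a feasible set $\cS^\circ$ that maximizes $\xi$.
\end{definition}

All $O(\cdot)$ terms hide absolute constants only. It suffices to obtain ratio $1-O(\epsilon)$ for $\epsilon=2^{-\ell}$, where the integer $\ell$ exceeds a suitable absolute constant. We set
\begin{equation}\label{eq:param}
\kappa=2+\lceil\log_2K\rceil,\quad H=12\kappa\ell,\quad \omega=(\epsilon/H)^3,\quad \tau=\frac{\epsilon}{KH},\quad 11KH<N\le22KH,
\end{equation}
where $N$ is a power of two.

\section{Response Aggregation and Ensemble Information}

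\subsection{Response Aggregation}

Maximum likelihood has the highest success probability, averaged over the true class, among all randomized decision rules. A rule may guess blindly, ignore a response, or replace a response by a uniform class with some probability. This gives the following standard facts (cf.~\cite{blackwell,thrift}).

\begin{lemma}\label{lem:basic}
We have $\xi(\cS)\ge1/K$. Adding a model does not decrease $\xi$. Moving a success probability toward $1/K$ does not increase $\xi$.
\end{lemma}

The \emph{weight} of a probability $p$ is $w=\ln\frac{(K-1)p}{1-p}$. With $\psi(w)=\ln(1+\frac{e^w-1}K)$, we have $p=\psi'(w)$. Let $\PP_0$ be the law of independent uniform responses, and let $Z_k=\PP_k[\phi]/\PP_0[\phi]$. If $\cS$ has a finite weight vector $\bw$, then
\[
Z_k=\exp\Big(W_k-\sum_i\psi(w_i)\Big),\qquad\text{where } W_k=\sum_iw_i\one[R_i=k].
\]
Therefore
\begin{equation}\label{eq:F}
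F(\bw):=\ln(K\xi(\cS))=\ln\E_0\,e^{\max_kW_k}-\sum_i\psi(w_i).
\end{equation}
We also write $F(\cS)$. The function $F$ is symmetric and $2$-Lipschitz in the $\ell_1$ norm.

\subsection{Information of an Ensemble}

Let $d(x)$ be the relative entropy of $\mathrm{Ber}(x)$ with respect to $\mathrm{Ber}(1/K)$. It increases as $x$ moves away from $1/K$. The \emph{information} of $\cS$ is $D(\cS)=\sum_{i\in\cS}d(p_i)=\E_1\ln Z_1$. If $x\in[0,1]$ has weight $w$, then for every real $\theta$,
\begin{equation}\label{eq:d}
\frac{\min\{w^2,1\}}{11K}\le d(x)\le\ln K,\qquad \theta x\le d(x)+\frac{e^\theta}K .
\end{equation}
The lower bound follows from $d(x)=\int_0^wt\psi''(t)\,dt$, since $\psi''(0)\ge\frac1{2K}$ and $|(\ln\psi'')'|\le1$. The upper bound follows from convexity. The last bound holds because $d$ is the convex conjugate of $\psi$.

The ratio $Z_k$ is a product of independent factors, one per model, each at most $K$. Let $Z_k^{(t)}$ be the product of the first $t$ factors. For $k\ne1$, the $i$th factor has $\PP_1$-mean $1-(p_i-q_i)^2\le1$. The maximal inequality for nonnegative supermartingales gives
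\begin{equation}\label{eq:ville}
\PP_1\big[Z_k^{(t)}\ge z\text{ for some $t$ and some }k\ne1\big]\le K/z .
\end{equation}

A logarithmic amount of information already makes the vote reliable.

\begin{lemma}\label{lem:sat}
If $D(\cS)\ge4\kappa\ell$, then $\xi(\cS)\ge1-2\epsilon$.
\end{lemma}

\section{Near-Optimal LLM Selection}

We first establish two properties of $F$ and the hardness of OES. We then present and analyze the algorithm.

\subsection{Correctness Probability and Problem Complexity}\label{sec:properties}

Fix a set $\cS$ with finite weights $\bw$, and let $\cE$ be the event that it predicts class $1$. The \emph{slope} of model $i\in\cS$ is $g_i=\PP_1[R_i=1\mid\cE]$.

\begin{lemma}\label{lem:tangent}
The slopes have the following properties.
\begin{enumerate}
\item[(i)] For every weight vector $\bw'$ of the same length as $\bw$,
\[
F(\bw')-F(\bw)\ge\sum_i\big(g_iw_i'-\psi(w_i')\big)-\sum_i\big(g_iw_i-\psi(w_i)\big).
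\]
\item[(ii)] If $w_i\ge w_j$, then $g_i\ge g_j$. Moreover, $w_i(g_i-1/K)\ge0$.
\item[(iii)] $\sum_id(g_i)\le2D(\cS)+4\kappa$.
\end{enumerate}
\end{lemma}

Part (iii) says that conditioning on a correct vote adds little information, even when a correct vote is rare.

Call a weight, or a model with that weight, \emph{light} if $|w|\le\omega$ and \emph{heavy} otherwise. A vector $\bu$ of light weights matters essentially only through its \emph{variance} $v(\bu)=\frac1K\sum_iu_i^2$.

\begin{lemma}\label{lem:light}
Let $\bw$ be any finite weight vector. Let $\bu,\bu'$ be vectors of light weights, of any lengths, with variances at most $12H$ and $|v(\bu)-v(\bu')|\le\epsilon^2/\kappa$. Then $|F(\bw,\bu)-F(\bw,\bu')|=O(\epsilon)$.
\end{lemma}

\spara{Hardness of \textsc{Optimal Ensemble Selection}} The next theorem limits what an approximation scheme can achieve. Hardness is with respect to polynomial-time Turing reductions.

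\begin{theorem}\label{thm:hard}
It is NP-hard to find a feasible $\cS$ with $\xi(\cS)\ge(1-K^{-6})\xi(\cS^\circ)$. This holds even if all $p_i>1/K$ and all integers in the input are polynomially bounded in $L$. Hence OES is strongly NP-hard, and it has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis, there is an absolute constant $c>0$ such that no approximation scheme runs in time $\len^{O(\epsilon^{-c})}$.
\end{theorem}

\subsection{Our Tangent Strategy}\label{sec:strategy}

Suppose that we know an interval for each weight and each slope of a good set. We can then look for a cheap set that has weights in those intervals and nearly the same value of the additive objective in Lemma~\ref{lem:tangent}(i). The loss at each position is the \emph{product} of the two interval lengths, so coarse intervals suffice.

\spara{Rounding} Discard the models with $b_i>B$. A remaining model with $p_i\ge1-\epsilon$ is a good solution by itself, so assume there is none. Raise every $p_i<\tau$ to $\tau$. Then move each weight toward $0$, by at most $2\epsilon/L$, to a multiple of $\epsilon/L$. This is the \emph{rounded instance}. By Lemma~\ref{lem:basic}, rounding does not increase the value of any set.

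\begin{lemma}\label{lem:round}
The rounded instance has a feasible set $\bar\cS$ with $D(\bar\cS)\le5\kappa\ell$ whose correctness probability is at least $1-O(\epsilon)$ times the original optimum.
\end{lemma}

\spara{Templates} A \emph{profile} is a sequence $(w_i,g_i)_{i\in[n]}$, non-increasing in both coordinates, such that with $p_i=\psi'(w_i)$,
\begin{gather*}
|w_i|>\omega,\qquad \tau\le p_i\le1-\epsilon,\qquad g_i\in[0,1],\qquad w_i(g_i-1/K)\ge0,\\
\sum_id(p_i)\le H,\qquad\sum_id(g_i)\le H.
\end{gather*}
By Lemma~\ref{lem:tangent}, the sorted heavy weights of $\bar\cS$, paired with their slopes in $\bar\cS$, form a profile.

A \emph{template} is a sequence of rectangles $(I_i\times J_i)_{i\in[n]}$. Its \emph{area} is $\sum_i|I_i||J_i|$. It \emph{covers} a profile of the same length if $(w_i,g_i)\in I_i\times J_i$ for all $i$. The following counting bound is the central step. It does not depend on $L$, and it is polynomial in $K$.

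\begin{lemma}\label{lem:templates}
In time $K^{O(\ell^4/\sqrt\epsilon)}$ one can list templates, each of length at most $N/\omega^2$ and area $O(\epsilon)$, such that every profile is covered by one of them.
\end{lemma}

\spara{Filling a template} Algorithm~\ref{alg:fill} is a knapsack-style dynamic program. Its state $(i,\sigma,v)$ records the number of heavy models chosen, their rounded additive objective, and the rounded variance of the light models chosen. Costs are never rounded. Since all weights are $O(\kappa+\ell)$ in absolute value, the number of states is polynomial in $L$, $\kappa$ and $1/\epsilon$.

\begin{algorithm}[t]
\caption{Template Filling - \textsf{Fill}}\label{alg:fill}
\KwIn{Rounded instance and template $(I_i\times J_i)_{i\in[n]}$}
\KwOut{A list of feasible sets}
Let $\hat g_i$ be the midpoint of $J_i$, and store $\emptyset$ in state $(0,0,0)$\;
\ForEach{model, in non-increasing order of weight $w$}{
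\ForEach{set stored before this round, with state $(i,\sigma,v)$}{
\If{$|w|\le\omega$}{
$v'\gets w^2/K$, rounded down to a multiple of $\epsilon^2/(\kappa L)$\;
\lIf{$v+v'\le11H$}{also store the set plus this model in $(i,\sigma,v+v')$}}
\If{$|w|>\omega$, $i<n$ and $w\in I_{i+1}$}{
$\sigma'\gets$ a multiple of $\epsilon/L$ within $\epsilon/L$ of $\hat g_{i+1}w-\psi(w)$\;
Also store the set plus this model in $(i+1,\sigma+\sigma',v)$\;}}
Keep one cheapest set in each state\;}
\Return the feasible stored sets whose state has $i=n$\;
\end{algorithm}

\begin{lemma}\label{lem:fill}
If a template of area $O(\epsilon)$ covers the profile of $\bar\cS$, then \textsf{Fill} returns a set $\cS$ with $F(\cS)\ge F(\bar\cS)-O(\epsilon)$ in the rounded instance.
\end{lemma}

\begin{proof}
Let $\bw$ and $\bu$ be the heavy and light weights of $\bar\cS$. By \eqref{eq:d}, $v(\bu)\le11H$. Hence every transition along $\bar\cS$ is allowed, and its final state holds a set $\cS$ of no greater cost. Let $\bw'$ and $\bu'$ be the heavy and light weights of $\cS$.

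The two sets have the same state, so Lemma~\ref{lem:light} gives $F(\bw',\bu')\ge F(\bw',\bu)-O(\epsilon)$. By Lemma~\ref{lem:tangent}(i),
\[
F(\bw',\bu)-F(\bw,\bu)\ge\sum_i\big(\hat g_iw_i'-\psi(w_i')\big)-\sum_i\big(\hat g_iw_i-\psi(w_i)\big)+\sum_i(g_i-\hat g_i)(w_i'-w_i).
\]
The first two sums differ by at most $2\epsilon$, again because the states agree. The last sum is at least $-\sum_i|I_i||J_i|\ge-O(\epsilon)$.
\end{proof}

\subsection{Approximation Guarantee and Time Complexity}\label{sec:guarantee}

It remains to compare the candidates and to handle very large $K$. The comparison needs no sampling.

\begin{lemma}\label{lem:eval}
For a set $\cS$ returned by \textsf{Fill} on a template from Lemma~\ref{lem:templates}, the value $F(\cS)$ in the rounded instance can be computed deterministically to additive error $O(\epsilon)$ in time $(K/\epsilon)^{O(\ell)}\len^{O(1)}$.
\end{lemma}

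When $K$ is very large, wrong responses almost never coincide, and a direct method applies.

\begin{proposition}\label{prop:large}
If $K\ge L^2/\epsilon$ and all $p_i<1$, ratio $1-O(\epsilon)$ is attainable deterministically in time $(\len/\epsilon)^{O(1)}$.
\end{proposition}

\begin{algorithm}[t]
\caption{Near-Optimal LLM Selection - \ours}\label{alg:main}
\KwIn{An OES instance and accuracy $\epsilon$}
\KwOut{A feasible set $\cS^*$}
Discard the models with $b_i>B$\;
\lIf{some $p_i\ge1-\epsilon$}{\Return $\{i\}$}
\lIf{$K\ge L^2/\epsilon$}{\Return the set given by Proposition~\ref{prop:large}}
Round the instance and run \textsf{Fill} on every template from Lemma~\ref{lem:templates}\;
\Return a candidate with the largest estimate from Lemma~\ref{lem:eval}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For every OES instance and every $\epsilon\in(0,\frac12]$, Algorithm~\ref{alg:main}, run with an accuracy smaller than $\epsilon$ by a suitable constant factor, deterministically returns a feasible set $\cS^*$ with
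\[
\xi(\cS^*)\ge(1-\epsilon)\,\xi(\cS^\circ).
\]
Its running time is $\min\{K,L\}^{O(\epsilon^{-1/2}\log^5(1/\epsilon))}\cdot\len^{O(1)}$.
\end{theorem}

\begin{proof}
Both early returns have ratio $1-O(\epsilon)$ and take time $(\len/\epsilon)^{O(1)}$. Otherwise, Lemmas~\ref{lem:templates} and~\ref{lem:fill} provide a candidate with $F\ge F(\bar\cS)-O(\epsilon)$. By Lemma~\ref{lem:eval}, the output satisfies a bound of the same form. By Lemma~\ref{lem:round}, its rounded correctness probability is at least $(1-O(\epsilon))\xi(\cS^\circ)$, and its original one is no smaller.

This branch takes time $K^{O(\ell^4/\sqrt\epsilon)}\len^{O(1)}$. It is reached only if $K<L^2/\epsilon$, and then $K\le\min\{K,L\}^{\ell+2}$.
\end{proof}

\subsection{Extension to Probability Interval Estimates}\label{sec:interval}

As in \cite{thrift}, suppose that $p_i\in[p_i^\bot,p_i^\top]$ holds with probability at least $1-\delta_i$. Let $\xi_l$ and $\xi_u$ be the correctness functions for the lower and upper endpoints, and let $\cS_l^*$ and $\cS_u^*$ be the corresponding outputs of \ours.

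\begin{corollary}\label{cor:interval}
Assume $1/K\le p_i^\bot<1$ for all $i$. With probability at least $1-\sum_i\delta_i$, the vote of $\cS^*_l$, weighted according to the lower endpoints, has true success probability at least
\[
(1-\epsilon)\,\frac{\xi_l(\cS_l^*)}{\xi_u(\cS_u^*)}\,\xi(\cS^\circ).
\]
\end{corollary}

The corresponding bound in \cite{thrift} has a factor of the form \eqref{eq:old} in place of $1-\epsilon$.

\section{Related Work}

\spara{LLM Ensemble} The model and the problem are those of Huang et al.~\cite{thrift}. Dean et al.~\cite{dean} minimize the cost of repeatable queries under classwise error constraints, for general response distributions. They prove NP-hardness and give an approximation scheme for a Chernoff surrogate, which becomes tight as the error tolerances vanish. Turkmen et al.~\cite{turkmen} show that the most accurate models are optimal for independent binary responses under a cardinality budget, and they use greedy mutual information for correlated responses. Su et al.~\cite{su} prove a dependence-aware greedy guarantee for mutual information. These results do not give a $(1-\epsilon)$ ratio for correctness probability under a cost budget, and we know of no earlier PTAS for OES with $K$ in the input.

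\spara{Jury Selection} Cao et al.~\cite{cao} study budgeted juries under majority voting, and Zheng et al.~\cite{zheng} study them under Bayesian voting, which is essentially OES. Both give NP-hardness results and selection heuristics. Thus the new content of Theorem~\ref{thm:hard} is strong hardness, the exclusion of an FPTAS, and the running-time lower bound.

\spara{Stochastic Optimization} Additive approximation schemes for expected utilities and threshold probabilities of selected independent sums appear in \cite{lideshpande,liyuan}; see also \cite{de} for stochastic knapsack. These works treat sums of fixed dimension. OES calls for relative error in a dimension that grows with the input.

\spara{Techniques} Several ingredients are adapted from earlier work. Lemma~\ref{lem:sat} uses threshold decoding in the style of Feinstein~\cite{feinstein}. Schur-convexity of the expected maximum load appears in \cite{berenbrink}, and the entropy step in Lemma~\ref{lem:tangent}(iii) is as in \cite{imr}. Lemma~\ref{lem:light} is a relative-error form of Lindeberg's method with a smoothed maximum~\cite{chatterjee}. The refinement step in Lemma~\ref{lem:templates} is related to the bracketing of monotone functions~\cite{vdvw}. The dynamic programs follow the rounding approach of \cite{ibarra}.

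\section{Conclusion}

OES has a deterministic PTAS for arbitrary success probabilities and any number of classes, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$. The result is theoretical: the constants are large, and we report no experiments. We leave open whether an FPTAS exists for fixed $K$, and whether time $f(\epsilon)\len^{O(1)}$ is possible when $K$ varies.

\appendix
\section{Appendix: Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Let $\varphi(x)=e^{-x}-1+x$. We claim that $\varphi(x/\kappa)\le\varphi(x)/(2\kappa)$ for $x\le\ln K$. For $x\le0$, the power series gives $\varphi(x/\kappa)\le\varphi(x)/\kappa^2$. For $x\ge0$, use $\frac{x^2}{2+x}\le\varphi(x)\le\frac{x^2}2$ and $2+x\le\kappa$.

Let $X_i\le\ln K$ be the logarithm of the $i$th factor of $Z_1$. Then $\E_1X_i=d(p_i)$ and $\E_1e^{-X_i}\le1$, so the claim gives $\E_1e^{-X_i/\kappa}\le1-d(p_i)/(2\kappa)$. By Markov's inequality,
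\[
\PP_1[Z_1\le K/\epsilon]\le(K/\epsilon)^{1/\kappa}e^{-D(\cS)/(2\kappa)}\le e^{1+\ell/2-2\ell}\le\epsilon .
\]
By \eqref{eq:ville}, all other $Z_k$ are below $K/\epsilon$ with probability at least $1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Write $\xi=\PP_1[\cE]$, and use primes for the ensemble with weights $\bw'$.

(i) Apply the decision rule for $\bw$ to the responses of that ensemble. By optimality of maximum likelihood and Jensen's inequality,
\[
\xi'\ge\E_1[\one_\cE Z_1'/Z_1]\ge\xi\exp\big(\E_1[\ln(Z_1'/Z_1)\mid\cE]\big).
\]
The exponent equals $\sum_i\big(g_i(w_i'-w_i)-\psi(w_i')+\psi(w_i)\big)$.

(ii) Let $\bw'$ be $\bw$ with entries $i$ and $j$ exchanged. Then (i) gives $(g_i-g_j)(w_i-w_j)\ge0$. Equal weights have equal slopes by symmetry. For the second claim, compare with an added model of weight $0$. It has slope $1/K$ and leaves the other slopes unchanged.

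(iii) Under $\PP_1$, the vector $(\one[R_i=1])_i$ has a product law. Conditioning on $\cE$ multiplies probabilities by at most $1/\xi\le K$. Relative entropy to a product law is at least the sum of the marginal relative entropies, so $\sum_i\mathrm{KL}(\mathrm{Ber}(g_i)\|\mathrm{Ber}(p_i))\le\ln K$. Since $d(g_i)=\mathrm{KL}(\mathrm{Ber}(g_i)\|\mathrm{Ber}(p_i))+g_iw_i-\psi(w_i)$, we get
\begin{equation}\label{eq:kl}
\sum_id(g_i)\le\ln K+\E_1[\ln Z_1\mid\cE].
\end{equation}

Let $T$ be the first $t$ with $Z_1^{(t)}\ge K^2$, and $T=\infty$ if there is none. Consider the rule that outputs $k$ if $k$ is the only class whose partial products reach $K^2$, and otherwise guesses uniformly. By \eqref{eq:ville} and symmetry, it succeeds with probability at least $\PP_1[T<\infty]-1/K$. Hence $\PP_1[T<\infty]\le\xi+1/K\le2\xi$.

Let $Y_t=\ln(Z_1/Z_1^{(t)})$. It is independent of the event $\{T=t\}$, and
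\[
\E_1(Y_t)_+\le\E_1[Y_t+e^{-Y_t}]\le D(\cS)+1 .
\]
Every factor of $Z_1$ is at most $K$, so $\ln Z_1\le3\ln K+\one[T<\infty](Y_T)_+$. Therefore
\[
\E_1[\ln Z_1\mid\cE]\le3\ln K+\frac{\PP_1[T<\infty]}{\xi}\,(D(\cS)+1)\le3\ln K+2D(\cS)+2 .
\]
Together with \eqref{eq:kl}, this proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Let $s=\kappa/\epsilon$ and $G(\bx)=(\sum_ke^{sx_k})^{1/s}$ for $\bx\in\mathbb R^K$. Then $e^{\max_kx_k}\le G(\bx)\le e^{\epsilon+\max_kx_k}$. With $\pi_k=e^{sx_k}/\sum_je^{sx_j}$, we have $\partial_kG=\pi_kG$ and $\partial_k^2G=(s-(s-1)\pi_k)\pi_kG$. Write $\Delta$ for the Laplacian. Using $\partial_j\pi_k=s\pi_k(\one[j=k]-\pi_j)$, we obtain
\[
\sum_k\partial_kG=G,\qquad G\le\Delta G\le sG,\qquad|\partial_k^3G|\le s^2\partial_kG,\qquad|\partial_k\Delta G|\le3s^2\partial_kG .
\]
Fix a light weight $u$ and put $h=u^2/K$. Let $\mathbf e_R$ be a uniformly random coordinate vector, and let $\bn$ be a standard Gaussian vector in $\mathbb R^K$. We claim that, for every $\bx$, both $e^{-\psi(u)}\E G(\bx+u\mathbf e_R)$ and $e^{-h/2}\E G(\bx+\sqrt h\,\bn)$ equal
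\begin{equation}\label{eq:swap}
G(\bx)+\tfrac h2\big(\Delta G(\bx)-G(\bx)\big)+O(s^2\omega h)\,G(\bx).
\end{equation}

For the first expression, $\partial_kG$ changes by a factor of at most $e^{s\omega}\le e$ between $\bx$ and $\bx+u\mathbf e_k$. Taylor's theorem thus gives
\[
\E G(\bx+u\mathbf e_R)=(1+\tfrac uK)G+\tfrac h2\Delta G+O(s^2\omega h)G .
\]
Dividing by $e^{\psi(u)}=1+\frac uK+\frac h2+O(\omega h)$ gives \eqref{eq:swap}.

For the second, the heat equation gives $\E G(\bx+\sqrt h\,\bn)=G(\bx)+\frac12\int_0^h\E\Delta G(\bx+\sqrt t\,\bn)\,dt$. The derivative bounds imply
\[
|\Delta G(\bx+\mathbf y)-\Delta G(\bx)|\le3s^2\|\mathbf y\|_\infty e^{\|\mathbf y\|_\infty}G(\bx).
\]
For $t\le h$ we have $\|\sqrt t\,\bn\|_\infty\le\omega\rho$, where $\rho=\|\bn\|_2/\sqrt K$. Jensen's inequality gives $\E e^{\rho^2/4}\le\sqrt2$, so $\E[\rho e^\rho]=O(1)$. Hence the integral is $h\Delta G+O(s^2\omega h)G$, and \eqref{eq:swap} follows.

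Since $\Delta G\ge G$, the ratio of the two expressions is $\exp(O(s^2\omega h))$, uniformly in $\bx$. In \eqref{eq:F}, replace $e^{\max}$ by $G$. Then replace the light models by Gaussians one at a time, conditioning on all other terms. If $\mathbf W$ is the vector of class totals of $\bw$ under $\PP_0$, this gives
\[
F(\bw,\bu)=\Gamma(v(\bu))-\sum_i\psi(w_i)+O(\epsilon+s^2\omega H),\qquad\Gamma(v)=\ln\E G(\mathbf W+\sqrt v\,\bn)-\frac v2 .
\]
The same holds for $\bu'$. Finally, $s^2\omega H\le\epsilon$, and $0\le\Gamma'\le s/2$ by the heat equation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from deciding whether a graph $([\nu],E)$ has a clique of size $h$. Let $a_v=2\nu v^2+v$ and $T=18a_\nu$. The $a_v$ differ pairwise by at least $2$. For $u\ne v$, the sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. This is the usual quadratic construction of a Sidon set.

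\emph{Step 1: the models.} Each model has an integer size $x_i$:
\begin{itemize}
\item for each vertex $v$ and $y\in\{0,1\}$, a vertex model $(v,y)$ of size $T/3+a_v+y$;
\item for each edge $uv$, an edge model of size $T/3-a_u-a_v-1$;
\item $m=2n^2T$ anchors of size $T$, where $n=2\nu+|E|$.
\end{itemize}
The $n$ vertex and edge models are called \emph{small}; their sizes lie in $(0,T/2)$. Put $L=m+n$, $K=CL^9T^2$ for a large absolute integer $C$, and $\delta=K^{-3}$. Set $p_i=(1+\delta x_i)/(K+\delta x_i)>1/K$, so that $e^{w_i}=1+\delta x_i$.

Anchors and edge models have cost $0$. By Lemma~\ref{lem:basic}, we may add all of them to any solution. For a set $A$ of vertex models, let $\cS_A$ be the resulting ensemble. Write $x(\cdot)$ for total size, and let $M$ be the largest total size received by a class. By \eqref{eq:F},
\begin{equation}\label{eq:lin}
K\xi(\cS_A)=\frac{\E_0\max_k\prod_{i:R_i=k}(1+\delta x_i)}{\prod_i(1+\delta x_i/K)}=1+\delta\Big(\E_0M-\frac{x(\cS_A)}K\Big)+O(\delta^2L^2T^2).
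\end{equation}

\emph{Step 2: expansion in $1/K$.} Let $M_0$ be the largest total size of anchors in one class, and let $\mathcal K$ be the set of classes attaining it. The \emph{defect} of an observation is the number of models minus the number of classes that receive a vote. If the defect is at most $2$, then, with sums over the small models of $\cS_A$,
\begin{align*}
M=M_0&+\sum_ix_i\one[R_i\in\mathcal K]-\sum_{i<j}\min\{x_i,x_j\}\one[R_i,R_j\in\mathcal K,\ R_i\ne R_j]\\
&+\sum_{i<j<k}(x_i+x_j+x_k-T)_+\one[R_i=R_j=R_k].
\end{align*}
To check this, suppose first that two anchors agree. Then $M_0\ge2T$ and at most one unit of defect remains, so only a single small model landing in $\mathcal K$ can raise the maximum. Suppose next that all anchors differ. At most two small models land in $\mathcal K$. One adds its size; two add the sum of their sizes if they agree, and the larger size otherwise. Outside $\mathcal K$, only a triple can exceed $T$, and a triple uses the entire defect.

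Under $\PP_0$, the defect exceeds $2$ with probability at most $\binom L3(L/K)^3$, and both sides of the identity are always $O(L^3T)$. Among the anchors alone, the defect is $1$ with probability $\binom m2/K+O(m^4/K^2)$, in which case $|\mathcal K|=1$. It is larger with probability $O(m^4/K^2)$. Hence
\[
\E_0|\mathcal K|=m-(m-1)\tbinom m2/K+O(m^5/K^2),\qquad\E_0\big[|\mathcal K|(|\mathcal K|-1)\big]=m(m-1)+O(m^4/K).
\]
Define the integers
\begin{gather*}
P(A)=\sum_{i<j}\min\{x_i,x_j\},\qquad Q(A)=\sum_{i<j<k}(x_i+x_j+x_k-T)_+,\\
\Lambda=(m-1)\big(K-\tbinom m2\big),\qquad f(A)=\Lambda x(A)-m(m-1)P(A)+Q(A).
\end{gather*}
Taking expectations and substituting in \eqref{eq:lin} gives
\begin{equation}\label{eq:f}
K^5\big(K\xi(\cS_A)-1\big)=c_0+f(A)+O(L^9T^2/K),
\end{equation}
where $c_0$ does not depend on $A$. For large $C$, the error is at most $1/4$.

\emph{Step 3: one model per vertex.} Call $A$ a \emph{transversal} if it contains exactly one model $(v,y_v)$ for each $v$. For $t\in[T]$, let $n_A(t)$ count the models in $A$ of size at least $t$, and let $n_0(t)$ be the same count for $\{(v,0):v\in[\nu]\}$. Let $\chi(t)=1$ if $t$ is the size of some $(v,1)$, and $\chi(t)=0$ otherwise. Define
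\[
\Pi(A)=\sum_{t\in[T]}\big(n_A(t)-n_0(t)\big)\big(n_A(t)-n_0(t)-\chi(t)\big).
\]
Every term is a nonnegative integer, and all terms vanish for a transversal. Conversely, if $\Pi(A)=0$, then $n_A=n_0$ at $T/3+a_v$ and at $T/3+a_v+2$ for all $v$, since $\chi=0$ there. This forces $A$ to be a transversal.

Edge models are smaller than vertex models. So, with $X$ their total size,
\[
P(A)=\text{const}+X|A|+\sum_t\tbinom{n_A(t)}2 .
\]
The squares cancel in $2P(A)-\Pi(A)$. This difference is therefore affine in the indicator vector of $A$, with integer linear coefficients of size $O(nT)$.

\emph{Step 4: counting edges.} Consider $Q$ on transversals, as a function of $\mathbf y\in\{0,1\}^\nu$. A triple with at most one vertex model contributes an affine function. So does a triple of vertex models, whose total size always exceeds $T$. The models of vertices $u,v$ and of an edge $u'v'$ contribute
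\[
(a_u+a_v-a_{u'}-a_{v'}-1+y_u+y_v)_+ .
\]
This equals $y_uy_v$ if $\{u,v\}=\{u',v'\}$. Otherwise the argument is nonnegative for all $\mathbf y$ or nonpositive for all $\mathbf y$, and the term is affine. Thus $Q=Q_0+\sum_v\gamma_vy_v+\sum_{uv\in E}y_uy_v$ on transversals, with integers $Q_0\ge0$ and $0\le\gamma_v\le n^2$.

For arbitrary $A$, put $Q'(A)=Q(A)-Q_0-\sum_{(v,1)\in A}\gamma_v$. Then $Q'(A)\le n^3T<\binom m2$, and
\[
f(A)=\text{const}+b(A)+Q'(A)-\tbinom m2\Pi(A),\qquad b(A)=\sum_{i\in A}(\Lambda x_i+\rho_i),
\]
where the $\rho_i$ are efficiently computable integers of size $O(L^3T)$. For large $C$ we have $\Lambda>\nu^2+\sum_i|\rho_i|$. Give vertex model $i$ the cost $b_i=\Lambda x_i+\rho_i>0$.

\emph{Step 5: the reduction.} Run the assumed algorithm for each of the polynomially many integer budgets $0\le B\le\sum_ib_i$. Accept if the vertex models of some output form a transversal for which $\{v:y_v=1\}$ is a clique of size $h$. A no-instance is never accepted.

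Suppose a clique exists, with transversal $A^*$. Let $A$ be the output for $B=b(A^*)$. Since $K\xi\le2$, the ratio $1-K^{-6}$ and \eqref{eq:f} give $f(A)\ge f(A^*)-\frac12-\frac2K$. By integrality $f(A)\ge f(A^*)$, that is,
\[
Q'(A)-\tbinom m2\Pi(A)\ge\tbinom h2+B-b(A)\ge\tbinom h2 .
\]
Hence $\Pi(A)=0$, the set $\{v:y_v=1\}$ spans at least $\binom h2$ edges, and $0\le B-b(A)\le\nu^2$. But $B-b(A)$ differs from $\Lambda(h-\sum_vy_v)$ by at most $\sum_i|\rho_i|$. So $\sum_vy_v=h$, and we accept.

All integers in the instance are polynomially bounded. If positive costs are required, multiply the costs by $L+1$, give each free model cost $1$, and use budget $(L+1)B+L$. The feasible sets do not change.

Finally, the reduction uses $\epsilon=K^{-6}=\nu^{-O(1)}$. An FPTAS would therefore solve \textsc{Clique} in polynomial time. For small enough $c$, a scheme with running time $\len^{O(\epsilon^{-c})}$ would solve it in time $2^{o(\nu)}$, which the Exponential Time Hypothesis excludes~\cite{ipz}.
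\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In the original instance, take $\bar\cS=\cS^\circ$ if $D(\cS^\circ)<4\kappa\ell$. Otherwise take a minimal subset of $\cS^\circ$ with information at least $4\kappa\ell$. By \eqref{eq:d} and Lemma~\ref{lem:sat}, $D(\bar\cS)\le5\kappa\ell$ and $\xi(\bar\cS)\ge(1-2\epsilon)\xi(\cS^\circ)$.

Rounding does not increase $D$. A model with $p_i<\tau$ has weight below $-1$, so by \eqref{eq:d} there are at most $11KH$ of them in $\bar\cS$. Raising them to $\tau$ preserves at least a fraction $(1-\tau)^{11KH}\ge1-11\epsilon$ of every $\PP_k[\phi]$. Rounding the weights then changes $F$ by at most $4\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:templates}]
Fix a profile. By \eqref{eq:d}, its length is at most $N/\omega^2$. Rank the entries of positive weight from the front, and separately rank those of negative weight from the back. For each sign, $d(p)$ and $d(g)$ are non-increasing in the rank, so both are at most $H/r$ at rank $r$. For each sign, let \emph{block} $j\ge0$ consist of the ranks in $[2^j,2^{j+1})$. We consider only nonempty blocks, of which there are $O(\kappa+\ell)$. Put $t_j=\log_2N-j$.

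\emph{Step 1: one rectangle per block.} We enclose each block in a rectangle $I\times J$ and call $V=2^j|I||J|$ its \emph{volume}. There are three types.
\begin{enumerate}
\item[(a)] Blocks of either sign with $2^j\ge N$. Let $z=\sqrt{N/2^j}\le1$. By \eqref{eq:d}, the weights of both $p$ and $g$ lie in $[-z,z]$. Since $\psi''\le e/K$ there, we may take $[-z,z]\times[\frac{1-3z}K,\frac{1+3z}K]$. Then $V=O(H)$.
\item[(b)] Negative blocks with $2^j<N$. Since $p\ge\tau$, we may take $[-\ln(2H/\epsilon),0]\times[0,1/K]$. Then $V=O(2^{-t_j}H\ln(H/\epsilon))$.
\item[(c)] Positive blocks with $2^j<N$. Let $(w_{(j)},g_{(j)})$ be the entry of rank $2^j$. Put $\alpha_j=\lceil w_{(j)}\rceil$ and $\beta_j=\lceil\log_2(Kg_{(j)})\rceil$. Take $[\alpha_{j+1}-1,\alpha_j]\times[0,2^{\beta_j}/K]$, with $\alpha_{j+1}=1$ for the last block of this type.
\end{enumerate}
Irrational endpoints are rounded outward, at the cost of a constant factor in volume.

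These rectangles are determined by an \emph{outline}: the numbers of positive and negative entries, and the sequences $\alpha,\beta$. The sequences are monotone and integral, with length and range $O(\kappa+\ell)$. So there are $2^{O(\kappa+\ell)}$ outlines.

\emph{Step 2: the volumes are small.} We show that, for an absolute constant $C_0$,
\begin{equation}\label{eq:vol}
\sum_{\text{blocks}}(1+\kappa V)^{2/5}\le C_0\kappa\ell^2 .
\end{equation}
As there are $O(\kappa+\ell)$ blocks, it suffices to bound $\sum(\kappa V)^{2/5}$. We use $\ln(H/\epsilon)=O(\kappa^{1/5}\ell)$. There are $O(\ln(1/\omega))$ blocks of type (a), and they contribute $O(\kappa^{1/5}\ell\,(\kappa H)^{2/5})=O(\kappa\ell^2)$. Type (b) contributes a geometric sum of size $O((\kappa^{11/5}\ell^2)^{2/5})=O(\kappa\ell)$.

For type (c), apply the last inequality of \eqref{eq:d} twice. With $\theta=1$, it gives $K\psi'(w_{(j)})\le KH/2^j+e\le2^{t_j+1}$. Since $e^w\le Kp/\epsilon$, we obtain $\alpha_j\le t_j+1+\ell$. With $\theta=t_j/2$, it gives
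\[
\frac12\sum_jt_j2^jg_{(j)}\le\sum_j2^jd(g_{(j)})+\frac NK\sum_{t\ge1}\Big(\frac{\sqrt e}2\Big)^t=O(H).
\]
Here $\sum_j2^jd(g_{(j)})\le2H$, by comparing the $j$th term with the ranks in $(2^{j-1},2^j]$.

For a power of two $U$, consider the at most $U$ blocks of type (c) with $U\le t_j<2U$. Over these blocks, $\sum|I|\le3U+\ell$ by telescoping, and $\sum2^j|J|\le2\sum2^jg_{(j)}=O(H/U)$. Cauchy--Schwarz gives
\[
\sum(\kappa V)^{1/2}=O\big(\sqrt{\kappa\ell H}\big)=O(H).
\]
By H\"older's inequality, $\sum(\kappa V)^{2/5}=O(U^{1/5}H^{4/5})$. Summing over the powers of two $U\le\log_2N=O(H)$ gives $O(H)$. This proves \eqref{eq:vol}.

\emph{Step 3: refining one block.} For an integer $m\ge1$, split $I$ and $J$ into $m$ equal cells each. Suppose the block has $n'$ entries. If $n'\le m^2$, guess the two cells of every entry. The resulting area is at most $V/m^2$.

Otherwise, split the block into $m^2$ consecutive groups of at most $2n'/m^2$ entries. Guess the cells of the first and last entry of each group, and assign to all its entries the rectangle spanned by those cells. We enumerate only monotone guesses. If group $r$ spans $1+x_r$ cells of $I$ and $1+y_r$ cells of $J$, then $\sum_rx_r$ and $\sum_ry_r$ are at most $m-1$. The area is therefore at most
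\[
\frac{2V}{m^4}\sum_r(1+x_r)(1+y_r)\le\frac{2V}{m^4}\big(m^2+2(m-1)+(m-1)^2\big)\le\frac{4V}{m^2}.
\]
A monotone sequence of cells is determined by how often each cell occurs. So there are at most $(2m^2+1)^{2m}\le(2m)^{4m}$ guesses, and one of them covers the block.

\emph{Step 4: the list.} Enumerate the outlines of total length at most $N/\omega^2$ that satisfy \eqref{eq:vol}. Refine each block with $m=\lceil\ell\epsilon^{-1/2}(1+\kappa V)^{1/3}\rceil$, and output all combinations of guesses. Every profile is covered. Every template has area at most
\[
\sum_{\text{blocks}}\frac{4V}{m^2}\le\frac{4\epsilon}{\kappa\ell^2}\sum_{\text{blocks}}(1+\kappa V)^{1/3}\le4C_0\epsilon .
\]
Since $\ln(2m)=O(\ell(1+\kappa V)^{1/15})$, the logarithm of the number of templates per outline is at most
\[
\sum_{\text{blocks}}4m\ln(2m)=O\Big(\frac{\ell^2}{\sqrt\epsilon}\Big)\sum_{\text{blocks}}(1+\kappa V)^{2/5}=O\Big(\frac{\kappa\ell^4}{\sqrt\epsilon}\Big).
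\]
As $\kappa=O(\ln K)$, the time bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
The set has at most $N/\omega^2$ heavy models, and its light models have variance $v\le12H$. Replace the light models by $\lfloor Kv/\omega^2\rfloor$ models of weight $\omega$. By Lemma~\ref{lem:light}, $F$ changes by $O(\epsilon)$. There are now $n'=(K/\epsilon)^{O(1)}$ models. Round their weights to multiples of $\epsilon/(n'+1)$, which changes $F$ by at most $2\epsilon$.

All $W_k$ now lie on a grid $t_0<t_1<\cdots$ of $(K/\epsilon)^{O(1)}$ points, and
\[
\E_0e^{\max_kW_k}=e^{t_0}+\sum_{j\ge1}(e^{t_j}-e^{t_{j-1}})\,\PP_0[\max_kW_k\ge t_j].
\]
By \eqref{eq:F}, it suffices to compute each $P=\PP_0[\max_kW_k\ge t]$ to relative error $O(\epsilon)$.

We use the following facts from \cite{jdp}. A uniformly random permutation of a fixed real vector is negatively associated. This property is preserved under unions of independent families and under increasing functions of disjoint subfamilies. For negatively associated variables, upper and lower orthant probabilities are at most the products of their marginals.

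Under $\PP_0$, the vector $(W_k)_k$ is a sum of independent random permutations of the vectors $(w_i,0,\dots,0)$. So it is negatively associated. With $\mu=K\,\PP_0[W_1\ge t]$, we get
\[
P\ge1-e^{-\mu},\qquad s_r:=\tbinom Kr\PP_0[W_1,\dots,W_r\ge t]\le\mu^r/r!,
\]
where $s_r=0$ for $r>K$. If $\mu\ge\ell$, use the estimate $1$. Otherwise $P\ge\mu/(1+\mu)\ge\mu/(2\ell)$. Put $r=6\ell$. By Bonferroni's inequalities, $\sum_{j=1}^{r-1}(-1)^{j+1}s_j$ differs from $P$ by at most
\[
s_r\le\frac{2\ell^r}{r!}P\le2(e/6)^{6\ell}P\le\epsilon P .
\]
The joint law of at most $6\ell$ of the $W_k$ can be computed exactly, adding one model at a time, in time $(K/\epsilon)^{O(\ell)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $|\cS|=n$. Let $\pi_0,\pi_1,\pi_2$ be the probabilities that none, exactly one, and at least two of its models are correct. Let $r$ be the maximum of $1$ and the ratios $p_i/q_i$ for $i\in\cS$. We claim that $\hat\xi=\pi_2+r\pi_0/K$ satisfies
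\[
(1-\epsilon)\hat\xi\le\xi(\cS)\le e^{2\epsilon}\hat\xi .
\]

A class with at most one vote has likelihood at most $\lambda=r\pi_0/(K-1)^n$. Hence
\[
\max_k\PP_k[\phi]\le\lambda+\sum_k\PP_k[\phi]\,\one[k\text{ has at least two votes}].
\]
Summing over $\phi$ gives $\xi(\cS)\le K^{n-1}\lambda+\pi_2\le e^{2\epsilon}\hat\xi$.

Conversely, at least $(1-\epsilon)K^n$ observations have pairwise distinct responses. Their maximum likelihood is exactly $\lambda$, so they contribute at least $(1-\epsilon)r\pi_0/K$ to $\xi(\cS)$. The observations with exactly one repeated class contribute at least $\PP_1[1\text{ is the only repeated class}]$. This is at least $(1-\epsilon)\pi_2$: given the set of correct models, some two wrong responses agree with probability at most $\binom n2/(K-1)\le\epsilon$. The claim follows.

Adding a model multiplies $(\pi_0,\pi_1,\pi_2)$ by a nonnegative matrix. Scan the models, extending each stored set in both ways. After each step, keep one cheapest set for every value of $r$ and every cell of a geometric grid of ratio $1+\epsilon/L$ in the three coordinates, with a separate cell for zero. Nonzero coordinates are at least $2^{-\len^{O(1)}}$, so there are $(\len/\epsilon)^{O(1)}$ states.

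By induction, after $t$ steps some stored set costs no more than $\cS^\circ\cap[t]$, has the same $r$, and has each coordinate at least $(1+\epsilon/L)^{-t}$ times as large. Return a feasible stored set with the largest $\hat\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
All intervals are valid with probability at least $1-\sum_i\delta_i$; assume that they are. Generate responses with the probabilities $p_i^\bot$. Then correct each wrong response independently with probability $(p_i-p_i^\bot)/(1-p_i^\bot)$. The result has the true law. The vote weights are nonnegative, so corrections cannot hurt, and the true success probability is at least $\xi_l(\cS_l^*)$. By Lemma~\ref{lem:basic} and Theorem~\ref{thm:main},
\[
(1-\epsilon)\xi(\cS^\circ)\le(1-\epsilon)\xi_u(\cS^\circ)\le\xi_u(\cS_u^*),
\]
which gives the claim.
\end{proof}

\end{document}
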